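# Hidden Laws for the Directional Derivatives of Traffic Equilibria with One Origin-Destination Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

When a traffic equilibrium has unused shortest paths, its directional derivative with respect to tolls may be only piecewise linear. We ask which maps occur in this way, for networks with one origin-destination pair, separable increasing costs, and tolls on k links entering the destination. For every k, we characterize the limits of such derivatives by an infinite family of inequalities. We then show that the classical laws of reciprocity, monotonicity and substitution are incomplete as soon as k ≥ 2. There is a continuous piecewise linear map of the plane that no network derivative approximates, although each of its linear pieces can be approximated. If all tolled links are unused, the classical laws are complete, up to approximation, exactly when k ≤ 2. For two links the new restriction concerns derivatives alone, since responses to finite tolls can approximate every classical map.

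**Key words.** Sensitivity Analysis, Traffic Equilibrium, Directional Derivative, Submodularity, Network Synthesis.

## 1. Introduction

In this paper we study an inverse problem of sensitivity analysis. Qiu and Magnanti [1987] showed that the directional derivative of a traffic equilibrium solves a linear variational inequality on an auxiliary network. In that network, a shortest path without flow can gain traffic but cannot lose any. The derivative is therefore assembled from linear pieces. We ask whether pieces that are possible separately can be assembled in any continuous way, or whether the network imposes further laws that tie different directions together.

The computation of the derivative is well understood; see also Patriksson [2004] and Lu [2008]. Its qualitative behavior for one commodity is the subject of the theory of substitutes and complements, developed by Shapley [1961], Gale and Politof [1981], and Granot and Veinott [1985]. Murota and Shioura [2005] expressed these properties in terms of discrete convexity. For links entering a common node, they say that the response is the gradient of a convex function with a submodularity property. We call these the classical laws.

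Converse results are known in other settings. Hempel, Goulart and Lygeros [2013] obtained every continuous piecewise affine function from a parametric linear program, with no network structure. In the negative direction, Živný, Cohen and Jeavons [2009] found submodular functions of four Boolean variables that graph cuts cannot represent. Ostrovsky and Paes Leme [2015] found matroidal obstructions for assignment models. The main obstruction in this paper needs only two tolled links, and it depends on the quadratic form of the linearized problem. We prove that no restriction on responses to finite tolls can account for it.

Section 2 formulates the problem and gives two examples. Section 3 derives a complete system of inequalities and the new law for two links. Section 4 treats unused links and finite tolls. All of our realization results are up to arbitrarily small error.

## 2. Formulation

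**Assumption 2.1.** The network has one origin-destination (O-D) pair with fixed demand. Each link cost $c_a(f_a)$ is positive, continuous and increasing, and has a derivative $r_a>0$ at the equilibrium flow $f^*_a$.

We select k of the links entering the destination and call them *gates*. The perturbation lowers the cost of gate i by $\varepsilon_i$, so a negative $\varepsilon_i$ is a toll. A link is *idle* if $f_a^*=0$. By Theorem 4.1.1 of Qiu and Magnanti [1987], the equilibrium link flow has a derivative in every direction $u\in R^k$. It is the unique solution of

$$\text{minimize } \tfrac12\sum_a r_a\delta_a^2-\sum_{i=1}^k u_i\delta_i\quad\text{subject to } \delta\in\Omega^\perp. \tag{2.1}$$

Here $\Omega^\perp$ consists of the link flows of those path flow changes that sum to zero, vanish off the shortest paths, and are nonnegative on unused paths.

**Definition 2.1.** The *response* $T(u)\in R^k$ consists of the gate components of the solution of (2.1). Its *energy* is $E(u)=u^TT(u)$. We let $\mathcal N_k$ be the closure of the set of all energies under uniform convergence on the unit ball. We let $\mathcal N_k^0$ be the corresponding closure for networks whose gates are all idle.

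We will see that E is convex and $T=\frac12\nabla E$. Pointwise convergence of finite convex functions is locally uniform. Their gradients also converge locally uniformly on open convex sets where all the functions and the limit are differentiable (Rockafellar [1970], Theorems 10.8 and 25.7). We may therefore work with energies. We write $E(u;u_0)=E(u_1-u_0,\dots,u_k-u_0)$.

**Definition 2.2.** A function E on $R^k$ is *classical* if it is convex and positively homogeneous of degree two, and $E(u;u_0)$ is submodular on $R^{k+1}$. We let $\mathcal C_k$ be the set of classical functions, and $\mathcal C_k^0$ the set of nondecreasing ones.

If $T=\frac12\nabla E$ is continuous and piecewise linear, this definition constrains each piece separately. Its matrix must be symmetric, with nonpositive off-diagonal entries and nonnegative row sums.

It is convenient to use the dual of (2.1). A *circuit* is a finite directed graph with terminals $0,1,\dots,k$ and edge conductances $g_e>0$. For a potential $\varphi$ on its nodes, put

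$$\partial\varphi_e=\varphi(\text{tail } e)-\varphi(\text{head } e),\qquad z_e(\varphi)=\sqrt{g_e}\,(\partial\varphi_e)_+ .$$

The energy of the circuit is

$$E(u;u_0)=\min\{\|z(\varphi)\|^2 \mid \varphi(i)=u_i,\ i=0,\dots,k\}.$$

Two opposite edges with equal conductance form a *resistor*. Truncating a potential to an interval does not increase any $z_e$, so we may keep potentials within the range of their terminal values.

If $\varphi$ is optimal, the currents $j_e=g_e(\partial\varphi_e)_+$ are conserved at nonterminal nodes. Let $y_i$ be the net current leaving terminal i. Then

$$\sum_e j_e\,\partial\psi_e=\sum_{i=0}^k y_i\,\psi(i)\quad\text{for every potential }\psi. \tag{2.2}$$

Varying only the terminal values of $\varphi$ gives a differentiable function that touches the convex function E from above. Hence E is differentiable, with gradient 2y.

**Lemma 2.1.** Every response satisfies $T=\frac12\nabla E$. The set $\mathcal N_k$ is the closure of the set of circuit energies. The same holds for $\mathcal N_k^0$ and circuits in which no edge enters any of the terminals $1,\dots,k$.

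**Proof.** See Appendix A. □

**Lemma 2.2.**

(a) $\mathcal N_k\subseteq\mathcal C_k$ and $\mathcal N^0_k\subseteq\mathcal C^0_k$. Every classical quadratic form belongs to $\mathcal N_k$.

(b) If E belongs to $\mathcal C_k$ or $\mathcal C_k^0$, then so does $E_\eta(u)=\min_v\{E(v)+\|u-v\|^2/\eta\}$ for $\eta>0$. This function has a Lipschitz gradient, is piecewise quadratic on polyhedral cones if E is, and tends to E as $\eta\to0$.

**Proof.** The function $(a-b)_+^2$ is convex and submodular, and both properties survive sums and partial minimization. If no edge enters terminal i, then $y_i\ge0$. A classical quadratic form is a nonnegative combination of the functions $(u_i-u_j)^2$, $0\le i<j\le k$. This proves (a).

For (b), apply the same argument to $E(v;u_0)+\|u-v\|^2/\eta$. The remaining assertions are standard properties of the Moreau envelope. □

**Example 2.1.** Define $E^*$ on seven sectors of the plane, listed counterclockwise.

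| Sector | $E^*(u)$ |
|---|---|
| $u_1\ge u_2\ge0$ | $2u_1^2$ |
| $u_2\ge u_1\ge0$ | $u_1^2+u_2^2$ |
| $u_2\ge0\ge u_1$ | $(u_1-u_2)^2$ |
| $0\ge u_2\ge u_1$ | $u_1^2$ |
| $0\ge u_1\ge u_2$ | $u_2^2$ |
| $-u_2\ge u_1\ge0$ | $(u_1-u_2)^2$ |
| $u_1\ge-u_2\ge0$ | $2u_1^2+2u_2^2$ |

This function is continuous. As we pass counterclockwise through the points (1,1), (0,1), (−1,0), (−1,−1) and (0,−1), the vector $\frac12\nabla E^*$ jumps by (−1,1), (−1,0), (0,−1), (1,−1) and (1,0), respectively. It is continuous across the other two rays. Thus the distributional Hessian of $E^*$ is a combination of the Hessians of $u_1^2$, $u_2^2$ and $(u_1-u_2)^2$, with nonnegative measures as coefficients. Consequently $E^*\in\mathcal C_2$.

**Example 2.2.** Let $E^{**}(u)$ be the sum of the two largest of $(u_1)_+^2$, $(u_2)_+^2$ and $(u_3)_+^2$. This function is convex and nondecreasing. Its pieces are classical, and its gradient jumps only across the planes $u_i=u_j$. As in the previous example, $E^{**}\in\mathcal C_3^0$.

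We will establish the following results under Assumption 2.1:

(i) For every k, the inequalities (3.1.1) characterize $\mathcal N_k$.

(ii) $\mathcal N_k=\mathcal C_k$ if and only if $k=1$.

(iii) $\mathcal N_k^0=\mathcal C_k^0$ if and only if $k\le2$.

(iv) For two gates, responses to finite tolls approximate $\frac12\nabla E$ for every differentiable classical E.

## 3. Laws of the directional derivative

### 3.1. A complete system of inequalities

Call a map $N:R^m\to R^{m'}$ *admissible* if it fixes the origin, preserves the componentwise order, and is nonexpansive in the Euclidean norm. The last two properties together are equivalent to

$$\|(N(p)-N(q))_+\|\le\|(p-q)_+\|\quad\text{for all } p,q. \tag{3.1}$$

Indeed, they imply $(N(p)-N(q))_+\le N(p\vee q)-N(q)$, which gives (3.1). Conversely, (3.1) clearly implies order preservation, and adding its squared versions for (p,q) and (q,p) gives nonexpansiveness.

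For a $k\times m$ matrix X, let $X^j$ denote its jth column. Let N(X) be the matrix obtained by applying N to each row.

**Theorem 3.1.1.** Let E be continuous on $R^k$ and positively homogeneous of degree two. Then $E\in\mathcal N_k$ if and only if

$$\sum_{j=1}^{m'}E(N(X)^j)\le\sum_{j=1}^mE(X^j) \tag{3.1.1}$$

for all m and m′, all admissible maps $N:R^m\to R^{m'}$, and all $k\times m$ matrices X.

The proof adapts a duality argument used for valued constraints by Cohen, Cooper and Jeavons [2006], and for vertex sparsifiers by Makarychev and Makarychev [2010].

**Proof.** In a circuit, optimal potentials for $X^1,\dots,X^m$ assign a point of $R^m$ to each node. Applying N to these points gives feasible potentials for the columns of N(X). By (3.1), the total energy does not increase on any edge. This proves necessity.

Now suppose $E\notin\mathcal N_k$. Then on some finite set E is not a limit of circuit energies, because convergence of convex functions on a dense set implies locally uniform convergence. Circuit energies form a convex cone, by parallel connection. Separate E from this cone and absorb the absolute values of the coefficients by homogeneity. We obtain matrices X and Y, with m and m′ columns, such that

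$$\sum_jE'(Y^j)\le\sum_jE'(X^j)$$

holds for every circuit energy E′ and fails for E. Adding zero columns, we may assume $m,m'\ge1$. It suffices to find an admissible N with $N(X)=Y$.

Let $p_i$ and $q_i$ be the rows of X and Y, and put $p_0=0$, $q_0=0$. Let Q be a cube containing all the $q_i$. Take a finite set $S\subset R^m$ containing all the $p_i$. Form a node set consisting of S and k+1 further terminals, with terminal i located at $p_i$. Let $\Phi$ range over the maps from these nodes to Q that send terminal i to $q_i$.

For any nonnegative conductances $g_{vw}$, the coordinates of the locations are feasible potentials for the columns of X. Therefore

$$\min_\Phi\sum_{v,w}g_{vw}\Big[\|(\Phi(v)-\Phi(w))_+\|^2-\|(v-w)_+\|^2\Big]\le0 .$$

The sum is convex in $\Phi$ and linear in g. By the minimax theorem, with g in the unit simplex, some $\Phi$ makes every bracket nonpositive. Its restriction to S satisfies (3.1) and sends $p_i$ to $q_i$. Since S is arbitrary and the product space $Q^{R^m}$ is compact, such a map exists on all of $R^m$. □

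Convexity and submodularity are the instances of (3.1.1) in which N is a nonnegative linear contraction or sorts two shifted coordinates. We next show that these instances do not imply the others.

### 3.2. A rigidity law for two gates

Consider the hexagon with successive vertices (0,1), (−1,0), (−1,−1), (0,−1), (1,0) and (1,1).

**Theorem 3.2.1.** Let $E\in\mathcal N_2$. Suppose that E = 1 on the first three sides of the hexagon, from (0,1) to (0,−1). Suppose also that E = 1 on an initial segment, of positive length, of the fourth side. Then E = 1 on the whole fourth side. In particular, $E(1,0)=1$.

The idea is that along a flat side, the same edges carry the current at the same potential levels. The first and fourth sides send current between the gates in opposite directions, yet they are forced to share their edges. The potential from the first side can then be used to improve the one from the fourth.

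**Proof.** In the coordinates $(u_1,u_2;u_0)$, the hypothesis says that, for some $0<s<1$, E = 1 on the segments joining the successive points

$$x^1=(0,1;0),\quad x^2=(0,1;1),\quad x^3=(0,0;1),\quad x^4=(1,0;1),\quad x^5=(1,0;s).$$

Take a sequence of circuits whose energies tend to E. All limits below refer to this sequence. Let $\varphi^l$ be an optimal potential for $x^l$, with values in [0,1].

*Step 1: one side.* Fix $l\le4$. The points $x^l$ and $x^{l+1}$ both equal 1 at one terminal H and 0 at another terminal L. They differ only at the third terminal M. Near their midpoint $\bar x$, homogeneity gives $E=(u_H-u_L)^2$. Let $\varphi$, j and y be an optimal potential with values in [0,1], its currents, and its terminal currents at $\bar x$. Then $y_M\to0$.

By (2.2), every potential $\psi$ satisfies

$$\|z(\psi)\|^2-\|z(\varphi)\|^2-2\sum_iy_i(\psi(i)-\bar x_i)=\|z(\psi)-z(\varphi)\|^2+2\sum_ej_e(-\partial\psi_e)_+ .$$

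For $\psi=\varphi^l$ and $\psi=\varphi^{l+1}$, the left side tends to zero. Hence, for these two potentials,

$$\|z(\psi)-z(\varphi)\|\to0 \tag{3.2.1}$$

and

$$\sum_ej_e|\partial\psi_e-\partial\varphi_e|\le\|z(\varphi)\|\,\|z(\psi)-z(\varphi)\|+\sum_ej_e(-\partial\psi_e)_+\to0 .$$

Put $d=|\varphi^l-\varphi^{l+1}|$. It follows that $\sum_ej_e|\partial d_e|\to0$.

Now apply (2.2) to the product $\varphi d$. Since d vanishes at H and L, the right side tends to zero. Moreover,

$$\partial(\varphi d)_e=d(\text{tail } e)\,\partial\varphi_e+\varphi(\text{head } e)\,\partial d_e,\qquad j_e\,\partial\varphi_e=z_e(\varphi)^2 .$$

Therefore

$$\sum_ez_e(\varphi)^2\,d(\text{tail } e)\to0. \tag{3.2.2}$$

*Step 2: all four sides.* Put $\alpha=\varphi^1$ and $\beta=\varphi^5$, and let

$$t_e=\max\{z_e(\alpha),z_e(\beta)\},\qquad D_e=|\alpha-\beta|(\text{tail } e).$$

By (3.2.1), the distance from t to each of the four midpoint vectors $z(\varphi)$ tends to zero. Thus $\|t\|\to1$. Since $d\le1$, we may also replace $z_e(\varphi)$ by $t_e$ in (3.2.2). Adding the four resulting limits gives

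$$\sum_et_e^2D_e\to0. \tag{3.2.3}$$

*Step 3: a better potential.* Let $w(b)=(b(1-b))_+$ and

$$\Lambda(a,b)=b-w(b)(b-a).$$

Since $w\ge0$ and $w+|w'|\le1$, the function $\Lambda$ is nondecreasing in both variables on the strip $|a-b|\le1$. The potential $\gamma=\Lambda(\alpha,\beta)$ has terminal values $(1,0;s')$, where $s'=s-s^2(1-s)$.

Consider an edge e. Let (a,b) be the values of $(\alpha,\beta)$ at its tail, and put $\tau=t_e/\sqrt{g_e}$. The values at its head are at least $(a-\tau,b-\tau)$, and both points lie in the strip. Since w has Lipschitz constant 1,

$$\partial\gamma_e\le\Lambda(a,b)-\Lambda(a-\tau,b-\tau)\le\tau(1+D_e).$$

By (3.2.3), $\|z(\gamma)\|^2\le\sum_et_e^2(1+3D_e)\to1$. Hence $E(1,0;s')\le1$.

The convex function $E(1,0;\cdot)$ equals 1 on [s,1], so it equals 1 on [s′,1]. We may now repeat the argument with s′ in place of s. The successive values decrease to zero, and continuity completes the proof. □

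**Corollary 3.2.1.** $\mathcal N_k=\mathcal C_k$ if and only if k = 1. For every $k\ge2$, there is a continuous piecewise linear map $T=\frac12\nabla E$, with $E\in\mathcal C_k$, that has the following properties. Each linear piece of T is a limit of responses, but T has positive uniform distance, on the unit ball, from the set of all responses.

**Proof.** For k = 1, a classical function has the form $g(u)_+^2+g'(-u)_+^2$, which is a circuit energy.

The function $E^*$ of Example 2.1 equals 1 on the first three sides of the hexagon and on half of the fourth. However, $E^*(1,0)=2$. Thus $E^*\notin\mathcal N_2$. Since $\mathcal N_2$ is closed, $E^*_\eta\notin\mathcal N_2$ for small $\eta$. By Lemma 2.2, $T=\frac12\nabla E^*_\eta$ has the stated properties.

For k > 2, regard $E^*_\eta$ as a function of k variables. Merging terminals $3,\dots,k$ with terminal 0 would turn any approximating circuits into approximating circuits for k = 2. □

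## 4. Idle gates and finite tolls

### 4.1. Idle gates

We first show that two idle gates obey no further laws. The construction uses constraints of the form $\varphi(v)\le\varphi(w)$. Such a constraint is the limit of an edge from v to w whose conductance tends to infinity.

A *wire* is a chain of resistors whose bottom end is terminal 0. Its conductance is that of the whole chain. We specify a point on a wire by the fraction of the resistance that lies below it. Inserting further points does not change any minimum energy.

A *cascade* consists of a main wire, finitely many side wires, and finitely many constraints. Each constraint bounds the potential at a point of some wire from above by the potential at the top of a side wire. For $a,b\ge0$, let R(a,b) be the minimum energy when the top of the main wire has potential a and the top of every side wire has potential at least b. When $b\ge a$, the constraints have no effect. Then $R(a,b)=ga^2+g'b^2$, where g is the main conductance and g′ is the total side conductance.

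A *staircase* is a positive continuous function on [0,1] with finitely many pieces. Each piece is constant or has the form $p(1-s)$, and the first and last pieces are constant.

**Lemma 4.1.1.** For every staircase J, some cascade has main conductance J(1), total side conductance $\int_0^1|J'(t)|\,t^{-2}dt$, and

$$R(1,s)=J(s)+s^2\int_0^s|J'(t)|\,t^{-2}dt\qquad(0\le s\le1).$$

**Proof.** See Appendix B. □

**Theorem 4.1.1.** $\mathcal N_2^0=\mathcal C_2^0$.

**Proof.** Let $E\in\mathcal C_2^0$. By Lemma 2.2, it suffices to treat $E_\eta(u)+\eta\|u_+\|^2$, which we again call E. Submodularity at (u;0) and (0;0) gives $E(u_+)\le E(u)$, and monotonicity gives equality. The same holds for the circuits constructed below, so we need only consider $u\ge0$. Put $(y_1,y_2)=\frac12\nabla E(1,1)$.

*Step 1: one sector.* Define

$$I(s)=\tfrac12\partial_1E(1,s),\qquad W(s)=\partial_2E(1,s)/(2s).$$

Both functions are at least $\eta$. Submodularity in $(u_1,u_2)$ shows that I is nonincreasing. Also,

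$$I(s)/(1-s)=\tfrac12\partial_1E(1+t,t),\qquad t=s/(1-s),$$

so submodularity in $(u_1,u_0)$ shows that this ratio is nondecreasing. Euler's identity gives $E(1,s)=I+s^2W$, and differentiating it gives $I'+s^2W'=0$ almost everywhere. Hence

$$E(1,s)=I(s)+s^2\Big(y_2-\int_s^1|I'|\,t^{-2}dt\Big),\qquad\int_0^1|I'|\,t^{-2}dt\le y_2-\eta. \tag{4.1.1}$$

Choose points $0<s_0<\dots<s_n=1$. Put $J=I(s_0)$ on $[0,s_0]$, and

$$J(s)=\max\Big\{I(s_{i+1}),\ I(s_i)\frac{1-s}{1-s_i}\Big\}\quad\text{on }[s_i,s_{i+1}].$$

By the two monotonicity properties, J is a staircase that agrees with I at every $s_i$. For fixed $s_0$ and a sufficiently fine mesh, $\int_0^1|J'|\,t^{-2}dt<y_2$.

Take the cascade of Lemma 4.1.1, and add one side wire to bring the total side conductance to $y_2$. The main conductance is $y_1$, and R(1,s) is the first expression in (4.1.1) with J in place of I. As the mesh and then $s_0$ tend to zero, R tends to E on the sector $u_1\ge u_2\ge0$.

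*Step 2: both sectors.* Symmetrically, a second cascade approximates E on $u_2\ge u_1\ge0$. It has main conductance $y_2$ and total side conductance $y_1$. We let the side wires of each cascade serve as the main wire of the other.

Let $\mathcal W_2$ be the side wires of the first cascade and $\mathcal W_1$ those of the second. Require the tops in $\mathcal W_i$ to have potential at least $u_i$. Delete both main wires. If a constraint of the first cascade involved a point of its main wire, impose it at the corresponding point of every wire in $\mathcal W_1$. Do the same for the second cascade and $\mathcal W_2$, and retain all other constraints.

Suppose $u_1\ge u_2\ge0$. After truncation to $[0,u_1]$, all tops in $\mathcal W_1$ have potential $u_1$. Every constraint from the second cascade then holds automatically. Replacing the potentials on the wires of $\mathcal W_1$ by their conductance-weighted average preserves the remaining constraints and does not increase the energy. These wires therefore act as one wire of conductance $y_1$, and the minimum energy is exactly that of the first cascade.

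The other sector is symmetric. No edge enters terminal 1 or 2, so $E\in\mathcal N_2^0$. □

For three idle gates there is a new law. If their energies add in pairs, then they also add jointly.

**Theorem 4.1.2.** Let $E\in\mathcal N_3^0$, and let $F_S$ be its value at the indicator vector of S. Then

$$F_1+F_2+F_3-F_{123}\le2\sum_{i<j}\sqrt{(F_i+F_j)(F_i+F_j-F_{ij})}. \tag{4.1.2}$$

Consequently, $\mathcal N_k^0=\mathcal C_k^0$ if and only if $k\le2$.

**Proof.** It suffices to consider a circuit with no edge entering terminals 1, 2 or 3. Let $\varphi^i$ be optimal for the ith unit vector and put $z^i=z(\varphi^i)$. Let $\psi$ be optimal for (1,1,1).

The currents of $\varphi^i$ at terminals 1, 2 and 3 are nonnegative, and the current at terminal i is $F_i$. Thus (2.2) gives $z(\psi)^Tz^i\ge F_i$. Expanding $\|z(\psi)-z^1-z^2-z^3\|^2\ge0$, we obtain

$$F_1+F_2+F_3-F_{123}\le2\sum_{i<j}(z^i)^Tz^j .$$

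The potential $\varphi^i\vee\varphi^j$ shows that

$$F_{ij}\le\|z^i\vee z^j\|^2=F_i+F_j-\|z^i\wedge z^j\|^2 .$$

Since $(z^i)^Tz^j=(z^i\vee z^j)^T(z^i\wedge z^j)$, the Cauchy-Schwarz inequality gives (4.1.2).

In Example 2.2, the left side of (4.1.2) is 1 and the right side is 0. Larger k follows by merging terminals. The case k = 1 is immediate, and k = 2 is Theorem 4.1.1. □

### 4.2. Finite tolls on two gates

The next result shows that Theorem 3.2.1 is a property of the linearized problem alone. The inequalities (4.2.1) below define the hives of Knutson and Tao [1999]. The idea of representing hives by planar networks appears in Alekseev, Podkopaeva and Szenes [2017]. We give a direct construction suited to our purpose.

**Theorem 4.2.1.** Let $E\in\mathcal C_2$ be differentiable and let $\rho>0$. Some network satisfying Assumption 2.1 has two gates whose equilibrium flows $y(\varepsilon)$ satisfy

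$$\|y(\varepsilon)-y(0)-\tfrac12\nabla E(\varepsilon)\|\le\rho\quad\text{for all }\|\varepsilon\|\le1 .$$

**Proof.** By Lemma 2.2, we may assume that E is strongly convex with Lipschitz gradient. The conjugate G of E/2 has the same two properties. Inverting the $2\times2$ Hessian gives $0\le G_{12}\le\min\{G_{11},G_{22}\}$ almost everywhere.

Choose a grid $y^0+h(i,j)$, $0\le i,j\le n$, whose square contains the image of the unit ball under $\frac12\nabla E$. Put

$$H(i,j)=G(y^0+h(i,j))/h,$$

$$A_i(j)=H(i,j)-H(i-1,j),\qquad B_j(i)=H(i,j)-H(i,j-1).$$

Then A and B are nondecreasing in both indices, and

$$w_{ij}:=A_i(j)-A_i(j-1)=B_j(i)-B_j(i-1)\ge0,$$

$$A_{i+1}(j-1)\ge A_i(j),\qquad B_{j+1}(i-1)\ge B_j(i). \tag{4.2.1}$$

*The network.* Measure flow in units of h. Build n rows leading from the origin to the tail of gate 1, and n columns leading from the origin to the tail of gate 2. Row i and column j share a crossing link, with marginal cost $-w_{ij}$ for the first unit and 0 afterwards. Each row and column visits its crossings in increasing order.

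All other row and column links have capacity 1. The last link of row i costs $A_i(n)$, the last link of column j costs $B_j(n)$, and the rest cost 0. The gates have unperturbed cost 0. Add a bypass of cost 0 from the origin to the destination, and let the demand be 2n+1.

Let (a,b) minimize $H(a,b)-\varepsilon_1a-\varepsilon_2b$ on the grid. Send one unit along each of the first a rows and the first b columns, and the rest along the bypass. This flow costs $H(a,b)-H(0,0)-\varepsilon_1a-\varepsilon_2b$. We claim that it is optimal.

*Optimality.* At the entrance of crossing (i,j), put

$$P=\varepsilon_1-A_i(j-1),\qquad Q=\varepsilon_2-B_j(i-1).$$

At its exit, subtract $w_{ij}$ from both. Give these nodes the potential $\pi=\min\{0,\max\{P,Q\}\}$. Give the origin and destination potential 0, and the tail of gate i potential $\varepsilon_i$.

Between crossings, P is constant along rows and nonincreasing along columns, by (4.2.1). The reverse holds for Q. Comparing (a,b) with its grid neighbors, including $(a-1,b+1)$ and $(a+1,b-1)$, therefore gives the following at both ends of crossing (i,j):

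- $P,Q\ge0$ if $i\le a$ and $j\le b$.
- $P,Q\le0$ if $i>a$ and $j>b$.
- $P\ge Q$ if $i\le a$ and $j>b$.
- $Q\ge P$ if $i>a$ and $j\le b$.

The same comparisons give $P\ge0$ at the first entrance of a used row, and $P\le0$ at the last exit of an unused row. The analogous statements hold for Q and columns.

Thus $\pi=\min\{0,P\}$ on used rows and $\pi=\min\{0,Q\}$ on used columns. On links leading to a crossing, $\pi$ is constant if the link is used and nonincreasing otherwise. Across a crossing, $\pi$ changes by $-w_{ij}$, by an amount in $[-w_{ij},0]$, or by 0, according as the flow is 0, 1 or 2. At the last exit of a row, $\pi\le P$ if the row is used and $\pi\ge P$ otherwise, and likewise for columns and Q. These are the optimality conditions.

*Approximation.* The gate flows of any optimal flow form a subgradient of the negative of the optimal cost, viewed as a function of $\varepsilon$. They therefore lie in the convex hull of the grid minimizers (a,b). For each minimizer, $y^0+h(a,b)$ is within O(h) of $\frac12\nabla E(\varepsilon)$, uniformly in $\varepsilon$.

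The network is acyclic, so adding potential differences makes all costs positive without changing the optimal flows. Finally, approximate the marginal costs by smooth functions with positive derivatives, replacing capacities by steep increases. Equilibria minimize the integrated cost, so every limit of equilibria is an optimal flow of the network above. Compactness makes this approximation uniform for $\|\varepsilon\|\le1$. □

## 5. Conclusions

For one O-D pair and separable costs, the linear pieces of the directional derivative cannot be chosen independently. Laws connecting different directions appear with two gates, or with three if all gates are idle, and both thresholds are sharp. Theorem 3.1.1 lists all laws that survive passage to the limit, but the list is infinite. We do not know whether a bounded number of columns suffices for fixed k. We have also not settled whether the classical laws are complete for two gates of which exactly one is idle.

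## Appendix A: Proof of Lemma 2.1.

**Proof.** Call a link *tight* if it lies on a shortest O-D path. The tight links form an acyclic graph, and every O-D path in this graph is shortest.

We claim that $\Omega^\perp$ consists of the circulations on tight links that are nonnegative on idle links. One inclusion is immediate. For the other, if $\delta$ is such a circulation and t > 0 is small, then $f^*+t\delta$ is nonnegative and decomposes into shortest paths. Subtracting the equilibrium path flow gives $t\delta\in\Omega^\perp$.

Let gate i end at a new terminal i, and call the destination terminal 0. The optimality conditions of (2.1) give a potential with $\varphi(i)=u_i$ and $\varphi(0)=0$. On a used link, $r_a\delta_a=\varphi(\text{head})-\varphi(\text{tail})$. On an idle tight link, $r_a\delta_a$ is the positive part of this difference.

Replace each used link by a resistor and each idle tight link by a reversed edge, with conductance $1/r_a$ in both cases. Then $\varphi$ is optimal for this circuit and $T_i(u)=y_i$. Hence T is half the gradient of the circuit energy, which equals $u^TT(u)$ by homogeneity. If gate i is idle, no edge enters terminal i.

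Conversely, take a circuit and $\eta>0$. Build a network on its nodes, together with an origin, a destination, and a node $x_e$ for each edge e. Use the following links:

- Links of slope $1/\eta$ from the origin to each $x_e$ and each circuit node, and from each circuit node to the destination.
- For each edge e, a link from $x_e$ to the head of e and an idle link from $x_e$ to the tail of e, both of slope $1/(2g_e)$.
- For $i=0,\dots,k$, a link of slope $\eta$ from node i to the destination. For $i\ge1$ these are the gates, and in the case of $\mathcal N_k^0$ we declare them idle.

Put positive flow on every O-D path that avoids the idle links. Assign times 0, 1, 2 and 3 to the origin, the nodes $x_e$, the circuit nodes and the destination. Choose affine costs with the stated slopes whose values at this flow are the time differences. For small flows these cost functions are positive. All O-D paths cost 3, so the flow is an equilibrium.

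In the associated circuit, the two links leaving $x_e$ reproduce the edge e. The links of slope $1/\eta$ contribute $O(\eta)$ to the energy. The links of slope $\eta$ hold node i within $O(\sqrt\eta)$ of $u_i$. An idle gate gives only the lower bound, which suffices because the given energy is then nondecreasing. Thus the network energies tend to the given energy as $\eta\to0$. □

## Appendix B: Proof of Lemma 4.1.1.

**Proof.** Extend J as a constant for $s\ge1$. We construct a cascade for which $\frac12\partial_aR(1,s)=J(s)$ for $s\ge0$, and R(1,s) is constant for small s.

This suffices. By homogeneity, $r(s)=R(1,s)$ then satisfies $r-sr'/2=J$, and the stated formula is the unique solution that is constant near zero. The conductances follow from the expression for R when $b\ge a$.

We use induction on the number of sloping pieces, removing a series resistor at each step as in classical ladder synthesis. If J is constant, a main wire alone suffices. Otherwise, let the last maximal sloping piece be $p(1-s)$ on $[\sigma,\tau]$. Put

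$$v(s)=1-J(s)/p\qquad(0\le s\le\sigma).$$

The ratio $J(s)/(1-s)$ is nondecreasing, and strictly increasing on constant pieces. Hence $v(s)>s$ for $s<\sigma$, while $v(\sigma)=\sigma$. On each piece, v is affine with positive intercept, so $s/v(s)$ increases from 0 to 1. Define

$$J_1(s/v(s))=J(s)/v(s).$$

Constant pieces remain constant. A sloping piece with coefficient $p'<p$ becomes one with coefficient $(1/p'-1/p)^{-1}$. Thus $J_1$ is a staircase with one fewer sloping piece, and $J_1(1)=p(1-\sigma)/\sigma$. Let $R_1$ be the energy of its cascade.

Take two copies of this cascade, with conductances multiplied by $\theta$ and $1-\theta$, where

$$\theta=\frac{\sigma(1-\tau)}{\tau(1-\sigma)}\in(0,1).$$

Extend the main wire of the first copy upward by a resistor of conductance p. Make the main wire of the second copy a side wire, and require its top potential to be at least the potential v at the new junction. Since $R_1$ is nondecreasing in its first argument,

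$$R(a,b)=\min_{v\ge0}\big\{p(a-v)^2+\theta R_1(v,b)+(1-\theta)R_1(\max\{v,b\},b)\big\}.$$

For $(a,b)=(1,s)$, half the derivative of this convex objective is

$$-p(1-v)+vJ_1(s/v)\ \text{ if } v>s,\qquad -p(1-v)+\theta vJ_1(1)\ \text{ if } v<s .$$

The minimizer is therefore v(s) for $s\le\sigma$, s for $\sigma\le s\le\tau$, and $\tau$ for $s\ge\tau$. In every case, $\frac12\partial_aR(1,s)=p(1-v)=J(s)$. For small s, both v(s) and $R_1(v(s),s)$ are constant, so R(1,s) is constant. □
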